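# Similarity or Histogram: The Symmetries of Deformation-Stable Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group invariance and stability under small deformations are the two geometric properties usually asked of a convolutional neural network. Recent work extends invariance from rotations and scalings to the full affine group. This paper determines which symmetries are compatible with deformation stability. We prove a dichotomy for every continuous, deformation-stable feature map on $L^p(\mathbb R^d)$, with $d\ge2$ and $p<\infty$, whatever its architecture. Either all its symmetries, among the $C^2$ diffeomorphisms satisfying a polynomial growth condition, are similarities of one Euclidean structure, or the map depends only on the histogram of its input. Invariance under a single anisotropic stretch, shear or perspective map forces the second alternative. Conversely, every closed group of similarities containing the translations admits a stable map on $L^2$ that separates its orbits. We also find the sharp quantitative form. For nonexpansive networks with deformation constant $L$ that are $\epsilon$-invariant under stretches by factors up to two, the best possible separation of an image of side $n$ from a permutation of its pixels is of order $\min\{1,\epsilon\log(nL/\epsilon)\}$.

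## 1 Introduction

Convolutional neural networks (CNNs) share their weights across positions, which makes their pooled features invariant under translations. Group convolutional neural networks (G-CNNs) do the same for larger groups [1, 2]. Invariance alone is not enough, because two images of one object are rarely related by an exact group element. One therefore also asks that a small warp of the input change the features only slightly. Mallat [3] formalized this as deformation stability, and both requirements belong to the standard blueprint of geometric deep learning [4].

Mohaddes and Lederer [5] study G-CNNs for the whole affine group of the plane. They bound the change in the output when one input is close in norm to an affine copy of another. Their motivating examples, distorted CAPTCHA letters and changes of viewpoint, are only approximately affine. A slightly warped image need not be close in norm to the original, so these examples call for deformation stability as well. In this paper, we ask whether an affine-invariant network can have it and, more generally, how large the symmetry group of a stable network can be.

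The basic obstruction is simple. For $S(s,y)=(s,y+u(s))$ and $A=\operatorname{diag}(1,t)$,
$$ASA^{-1}(s,y)=(s,\,y+t\,u(s)).$$
An arbitrary nonlinear shear is thus conjugate to an arbitrarily small deformation, and a stable affine-invariant network cannot see it. We show that four shears suffice to rearrange an image arbitrarily. The main work is to prove that any departure from similarity, linear or not, sets off this mechanism.

The related literature falls into three groups. The first constructs stable invariants for translations, rotations and scalings [3, 6, 7, 8] and refines their stability estimates [9]. Bruna, Szlam and LeCun [10] formulate stable invariance for a general group. In [6], shears are handled only approximately, by learned projections.

The second group treats affine symmetry [5, 11, 12]. King, Mixon, Perlmutter and Ver Hoef [13] prove stability bounds for pooled wavelet coefficients under affine perturbations. Sonis, Bresch and Kutyniok [14] construct an injective representation of affine classes of planar measures. These results do not give stability under diffeomorphisms in Mallat's sense.

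The third group proves limitations. Sundaramoorthi et al. [15] describe what remains of an image modulo all viewpoint and contrast changes. Jansson et al. [16] show that spatially transforming CNN feature maps cannot give affine invariance. Sifre and Mallat [7] observe that separable translation invariants are blind to nonlinear shears. These results assume an infinite-dimensional symmetry group or a particular architecture. We assume neither.

We borrow several ideas. The conjugation argument is Mautner's, and its use in $\mathrm{SL}_d(\mathbb R)$ is classical [17, 18]. Writing permutations of the plane as boundedly many slides is due to Abért and Keleti [19] and Komjáth [20]. Generating volume-preserving flows by shears goes back to Andersén [21]. Our positive results use max filtering [22].

The paper has three main contributions:

1. We prove that a stable network either has only similarities as symmetries or sees only the histogram (Theorem 1). Every closed group of similarities containing the translations can be realized without further loss of information (Theorem 5).
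2. We show that an $\epsilon$-affine-invariant network is $5\epsilon$-invariant under all rearrangements, even if it is stable only on a bounded window or only on a Sobolev class (Theorem 6).
3. We determine the trade-off between invariance, stability and discrimination, up to constants depending only on the dimension (Theorem 7).

### 1.1 Preliminaries

Throughout, $d\ge2$ and $1\le p\le\infty$. A *signal* is a real function in $L^p(\mathbb R^d)$. For $p=\infty$ we require it to be continuous and to vanish at infinity. We write $\mathcal B$ for the closed unit ball of signals. Other balls are covered by rescaling.

**Definition 1 (Regular representation).** A $C^1$ diffeomorphism $g$ of $\mathbb R^d$ acts on signals by the surjective isometry
$$\rho(g)f=|\det Dg^{-1}|^{1/p}\,f\circ g^{-1}.$$

For $p=2$ this is the usual unitary action. For $p=\infty$ it is the action used in [5].

**Definition 2 (Feature map and symmetry).** A *feature map* is a continuous map $\Phi$ from $\mathcal B$ to a normed space. Its *invariance error* under $g$ is
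$$\ell(g)=\sup_{f\in\mathcal B}\|\Phi(\rho(g)f)-\Phi(f)\|.$$
We call $g$ a *symmetry* if $\ell(g)=0$.

Clearly $\ell(gh)\le\ell(g)+\ell(h)$ and $\ell(g^{-1})=\ell(g)$. The symmetries therefore form a group $N$, and we put $N_{\rm lin}=N\cap\mathrm{GL}_d(\mathbb R)$.

**Definition 3 (Deformation stability).** Smooth diffeomorphisms $\sigma_m=\mathrm{id}+\tau_m$ form a *null sequence* if $\|D^j\tau_m\|_\infty\to0$ for every $j\ge1$. A feature map is *stable* if $\ell(\sigma_m)\to0$ for every null sequence. It is *locally stable* if this holds with the supremum restricted to signals supported in the unit ball of $\mathbb R^d$.

No rate is required. A constant sequence of translations is null, so stable maps are translation invariant.

**Example 1 (Lipschitz stability).** The usual requirement is that $\Phi$ be nonexpansive and that
$$\|\Phi(f\circ(\mathrm{id}-\tau))-\Phi(f)\|\le C\|f\|_2\,(\|D\tau\|_\infty+\|D^2\tau\|_\infty).$$
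If $C$ is independent of $f$, as in [7, 10], then $\Phi$ is stable. If $C$ depends on a compact set containing the support of $f$, as in [3], then $\Phi$ is locally stable. Indeed, the inverses of a null sequence form a null sequence, and their Jacobians tend uniformly to $1$.

**Definition 4 (Histogram).** Signals $f_1,f_2$ have the *same histogram* if $|\{f_1\in I\}|=|\{f_2\in I\}|$ for every Borel set $I\subset\mathbb R\setminus\{0\}$.

**Example 2 (The histogram is stable).** For $p<\infty$, let $f_\pm^*\in L^p(0,\infty)$ be the decreasing rearrangements of the positive and negative parts of $f$. The nonexpansive map $f\mapsto(f_+^*,f_-^*)$ records exactly the histogram. If $\lambda^{-1}\le|\det Dg|\le\lambda$, then both $f_\pm^*(r)$ and $(\rho(g)f)_\pm^*(r)$ lie between $\lambda^{-1/p}f_\pm^*(\lambda r)$ and $\lambda^{1/p}f_\pm^*(r/\lambda)$. Hence $\ell(g)^p\le\lambda^2-\lambda^{-2}$, and the map is stable.

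**Definition 5 (Tempered diffeomorphism).** A $C^2$ diffeomorphism $g$ is *tempered* if $\|Dg(x)\|\le C(1+|g(x)|)^C$ for some $C$ and all $x$.

This class contains all affine maps and all $C^2$ diffeomorphisms with bounded derivative. A *similarity* for an inner product is an affine map that multiplies all its distances by one factor.

**Definition 6 (Shear).** Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. A *vertical shear* is a map $(s,y)\mapsto(s,y+u(s))$, and a *horizontal shear* is a map $(s,y)\mapsto(s+u(y),y)$. The *profile* $u$ is smooth, with bounded derivatives of every positive order.

### 1.2 Group convolutional neural networks architecture

Our negative results hold for all feature maps. The positive results mainly use two layers. Let $G_d=\mathbb R^d\rtimes\mathrm{GL}_d(\mathbb R)$ be the affine group. For $g\in G_d$ with linear part $A$, put $\kappa(g)=\|A\|\,\|A^{-1}\|$.

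**Definition 7 (Lifting layer).** For $p=2$ and a kernel $k\in C_c^\infty(\mathbb R^d)$ with $\|k\|_2=1$, the lifting of $f$ is $(\mathcal Kf)(g)=\langle f,\rho(g)k\rangle$, $g\in G_d$.

**Definition 8 (Weighted pooling layer).** Let $w:G_d\to[0,1]$ depend only on the linear part. The pooled output is
$$\Sigma_{k,w}f=\sup_{g\in G_d}w(g)\,(\mathcal Kf)(g).$$

## 2 Main Result

### 2.1 Problem Statement

We want to know which transformations a stable network can ignore while still retaining the spatial arrangement of its input. The following theorem gives the answer.

**Theorem 1 (Similarity or histogram).** *Let $\Phi$ be a stable feature map. Exactly one of the following holds.*

*(a) There is an inner product on $\mathbb R^d$ for which every tempered symmetry of $\Phi$ is a similarity.*

*(b) $\Phi$ is invariant under $\mathrm{SL}_d(\mathbb R)$ and under the flow of every smooth, compactly supported, divergence-free vector field. If $p<\infty$, then $\Phi(f_1)=\Phi(f_2)$ whenever $f_1,f_2\in\mathcal B$ have the same histogram.*

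*Proof.* We use Theorems 2, 3 and 4 below. Suppose that $\kappa$ is bounded on $N_{\rm lin}$. The group $\{|\det A|^{-1/d}A:A\in N_{\rm lin}\}$ then has compact closure, so it preserves an inner product. By Theorem 2, every tempered symmetry is affine. Its linear part lies in $N_{\rm lin}$, because translations are symmetries. This gives (a).

If $\kappa$ is unbounded on $N_{\rm lin}$, then Theorems 3 and 4 and the continuity of $\Phi$ give (b). The alternatives exclude each other, since $\operatorname{diag}(2,\frac12,1,\dots,1)$ is not a similarity for any inner product. ∎

The first step passes from nonlinear symmetries to linear ones. All remaining proofs are in the Appendix.

**Theorem 2 (Nonlinear symmetries).** *If a stable feature map has a tempered symmetry that is not affine, then $\kappa$ is unbounded on $N_{\rm lin}$.*

The second step produces all shears.

**Theorem 3 (Linear symmetries).** *If $\Phi$ is stable and $\kappa$ is unbounded on $N_{\rm lin}$, then $N$ contains $\mathrm{SL}_d(\mathbb R)$, all shears, and the flows of all smooth, compactly supported, divergence-free vector fields.*

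The last step concerns images alone. A *pixel image of side $n$* is constant on each cube $a+[0,1)^d$, $a\in\{0,\dots,n-1\}^d$, and vanishes elsewhere.

**Theorem 4 (Four shears).** *Let $p<\infty$.*

*(i) Let $f_2$ arise from a pixel image $f_1$ of side $n$ by permuting the pixels, and let $0<\delta\le\frac14$. There are shears $S_1,\dots,S_4$, with compactly supported profiles of Lipschitz constant at most $C_dn^d/\delta$, such that*
$$\|\rho(S_4S_3S_2S_1)f_1-f_2\|_p\le2(2d\delta)^{1/p}\|f_1\|_p.$$

*(ii) For any two signals with the same histogram, the left-hand side can be made arbitrarily small by four shears with compactly supported profiles.*

Example 2 shows that the conclusion in (b) cannot be strengthened for $p<\infty$. The next theorem does the same for (a).

**Theorem 5 (Every similarity group occurs).** *Let $p=2$. Let $G$ be a closed group of similarities for some inner product, containing the translations. There is a nonexpansive feature map into a Hilbert space such that $\ell(\mathrm{id}+\tau)\le C\|D\tau\|_\infty$ whenever $\|D\tau\|_\infty\le\frac12$, and*
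$$\Phi(f_1)=\Phi(f_2)\iff f_2=\rho(g)f_1\text{ for some }g\in G.$$

### 2.2 Approximate Affine Invariance

For the full affine group, the loss of spatial information persists under much weaker assumptions.

**Theorem 6 ($\epsilon$-affine invariance).** *Let $p<\infty$, and let $\Phi$ be a feature map with $\ell(A)\le\epsilon$ for all positive diagonal matrices $A$. Assume one of the following.*

*(i) $\Phi$ is locally stable.*

*(ii) $p=2$, and there are $0<\alpha<1$, an integer $r\ge1$ and a function $\omega(t)=o(t^\alpha)$ as $t\to0$ such that*
$$\|\Phi(\rho(\mathrm{id}+\tau)f)-\Phi(f)\|\le\omega(\|\tau\|_{C^r})\,\|f\|_{H^\alpha}$$
*for all smooth $f\in\mathcal B$ supported in the unit ball and all smooth $\tau$ of small $C^r$ norm.*

*Then $\|\Phi(f_1)-\Phi(f_2)\|\le5\epsilon$ whenever $f_1,f_2\in\mathcal B$ have the same histogram.*

**Remark 1.** The rate in (ii) is sharp. Interpolation between $L^2$ and $H^1$ gives $\|\rho(\mathrm{id}+\tau)f-f\|_2\le C\|\tau\|_{C^1}^\alpha\|f\|_{H^\alpha}$. So every nonexpansive map satisfies the inequality with $\omega(t)=Ct^\alpha$, as in the approach of [23]. This includes the affine-invariant network $\Sigma_{k,1}$, which is not a function of the histogram when $k$ is the kernel from the proof of Theorem 7. An affine-invariant network that sees more than the histogram therefore has no better deformation rate on $H^\alpha$ than the raw signal.

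**Remark 2.** Local stability would not suffice in Theorem 1. Take the same $k$, and let $w$ be the indicator of $\{|\det|=1\}$. On that subgroup, $(\mathcal Kf)(g)\to0$ as $\kappa(g)\to\infty$, uniformly over $f\in\mathcal B$ supported in balls of a fixed radius. The reason is that $g(\operatorname{supp}k)$ lies in a slab of vanishing width. On such signals $\Sigma_{k,w}$ is a uniform limit of the maps $\Sigma_{k,w1_{\kappa\le K}}$, which are stable by Lemma 5. Hence $\Sigma_{k,w}$ is locally stable and satisfies neither (a) nor (b).

### 2.3 The Sharp Trade-off

In practice one asks only for approximate invariance under moderate stretches. Let $p=2$, and let $\mathcal F(\epsilon,L)$ be the class of nonexpansive feature maps with
$$\ell(A)\le\epsilon\ \text{ if }\|A\|,\|A^{-1}\|\le2,\qquad \ell(\mathrm{id}+\tau)\le L\|D\tau\|_\infty\ \text{ if }\|D\tau\|_\infty\le\tfrac12 .$$
Let $\Delta(n,\epsilon,L)$ be the supremum of $\|\Phi(f_1)-\Phi(f_2)\|$ over $\Phi\in\mathcal F(\epsilon,L)$ and over pixel images $f_1,f_2\in\mathcal B$ of side $n$ that are permutations of each other.

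**Theorem 7 (Invariance, stability and discrimination).** *For $n\ge3$, $0<\epsilon\le\frac12$ and $L\ge1$,*
$$c_d\min\Big\{1,\epsilon\log\frac{nL}{\epsilon}\Big\}\le\Delta(n,\epsilon,L)\le C_d\min\Big\{1,\epsilon\log\frac{nL}{\epsilon}\Big\},$$
*where $c_d,C_d>0$ depend only on $d$. The upper bound uses $\ell(A)\le\epsilon$ only for $A=\operatorname{diag}(2,1,\dots,1)$.*

To tell an image from its shuffled version with margin $\gamma$, a network thus needs
$$L\ge\frac{\epsilon}{n}\exp\Big(\frac{\gamma}{C_d\,\epsilon}\Big).$$
The optimal dependence on $L$ and $\epsilon$ is attained by a lifting layer followed by pooling, with weights that decrease linearly in $\log\kappa(g)$.

## 3 Examples

**Example 3 (A single matrix).** A matrix is not a similarity for any inner product if its eigenvalues have different moduli, or if it is not diagonalizable over $\mathbb C$. One such symmetry puts a stable network in case (b). This covers the slant of italic type, parabolic scaling, and each of the four matrices in the experiments of [5]. For $p<\infty$, the network then gives the same output on a CAPTCHA word and on any rearrangement of its letters. This does not contradict those experiments, which measure accuracy on a fixed data set.

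**Example 4 (A single perspective map).** Let $p<\infty$, and let $g$ be a projective map that is not affine. It is defined off a hyperplane, so $\rho(g)$ is still a surjective isometry. We can write $g=h\circ g_c\circ T$, with $h$ affine, $T$ a translation, and $g_c(x)=x/(1+c\cdot x)$ for some $c\ne0$. If $T_v$ is the translation by a nonzero $v\perp c$, then
$$g_cT_vg_c^{-1}(x)=x+(1-c\cdot x)\,v.$$
So $gT_vg^{-1}$ is affine, and its linear part is not diagonalizable. A stable network that is invariant under $g$ therefore sees only the histogram.

## 4 Conclusion

We have shown that the similarities form the largest group of tempered symmetries that a deformation-stable network can have without reducing its input to a histogram. The restriction to similarities in earlier constructions of stable invariants is therefore necessary. Approximate affine invariance remains possible, but for a fixed resolution and margin, an invariance error $\epsilon$ costs a deformation constant exponential in $1/\epsilon$.

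The hypotheses are uniform over a ball of signals, as in the standard definition of stability. They do not address networks that are invariant or stable only on a particular data distribution. We leave open whether the smoothness and growth conditions on the symmetry in Theorem 1 can be removed.

## Appendix

We begin with four lemmas, in which $\Phi$ is stable. Convergence of diffeomorphisms and of vector fields means $C^1$ convergence on compact sets. We may change linear coordinates freely: replacing $\Phi$ by $\Phi\circ\rho(A)$ conjugates $N$ and preserves stability, and conjugation by $A$ preserves temperedness and the boundedness of $\kappa$.

**Lemma 1 (Mautner's argument).** *If $a_m,b_m\in N$, the sequence $\sigma_m$ is null, and $g_m=a_m\sigma_mb_m$ converges to a $C^1$ diffeomorphism $g$, then $g\in N$. In particular, $N$ is closed.*

*Proof.* The inverses $g_m^{-1}$ converge to $g^{-1}$. For continuous $f$ with compact support, $\rho(g_m)f\to\rho(g)f$ uniformly, with supports in a fixed compact set. By density and isometry, $\rho(g_m)f\to\rho(g)f$ for every signal. Continuity of $\Phi$ gives $\ell(g)\le\liminf\ell(g_m)\le\lim\ell(\sigma_m)=0$. ∎

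Call a $C^1$ vector field *admissible* if it is complete and its flow lies in $N$. Let $V$ be the closed real span of the admissible fields. It contains the constant fields and is invariant under translations.

**Lemma 2 (Product formula).** *Every complete field $Y\in V$ is admissible.*

*Proof.* Let $\phi_t$ be the flow of $Y$. After scaling $Y$, it suffices to treat $t=1$. Fix a closed ball $B$, and a closed ball $B'$ containing the $1$-neighborhood of $\bigcup_{0\le t\le1}\phi_t(B)$. Given $\delta>0$, choose admissible fields $X_1,\dots,X_r$ with $\|\sum X_i-Y\|_{C^1(B')}<\delta$.

The composition $F_h$ of their time-$h$ maps lies in $N$ and equals $\mathrm{id}+h\sum X_i+o(h)$ in $C^1(B')$. For $h=1/m$ small enough, $\|F_h-\mathrm{id}-hY\|_{C^1(B')}\le2\delta h$. For $x\in B$, the errors $e_j=|F_h^j(x)-\phi_{jh}(x)|$ satisfy
$$e_{j+1}\le(1+Ch)e_j+2\delta h+Ch^2$$
as long as $e_j\le1$, where $C$ depends only on $Y$ and $B'$. Hence $e_j=O(\delta+h)$ for all $j\le m$.

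By uniform continuity of $DY$ on $B'$, the matrices $M_j=D(F_h^j)(x)$ satisfy
$$M_{j+1}=\big(I+h\,DY(\phi_{jh}(x))+h\,o(1)\big)M_j,$$
uniformly in $j$ and $x$ as $\delta,h\to0$. This is a perturbed Euler scheme for the equation solved by $D\phi_t(x)$, so the same recursion gives $M_m\to D\phi_1(x)$ uniformly on $B$. Letting $B$ grow, we obtain elements of $N$ converging to $\phi_1$, and Lemma 1 applies. ∎

The next lemma is a standard argument of spectral analysis.

**Lemma 3 (Plane waves).** *Let $X$ be a $C^1$ vector field of polynomial growth that is not a polynomial. The closed complex span $W$ of its translates contains a field $\eta e^{i\xi\cdot x}$ with $\xi\in\mathbb R^d\setminus\{0\}$ and $\eta\in\mathbb C^d\setminus\{0\}$.*

*Proof.* The support of the tempered distribution $\widehat X$ contains some $\xi\ne0$. A continuous functional annihilating $W$ is a vector $\mu=(\mu_1,\dots,\mu_d)$ of compactly supported distributions. Put $m_\mu(\zeta)=(\mu_j(e^{i\zeta\cdot x}))_{j\le d}$, a smooth function of $\zeta$. Taking the Fourier transform in $z$ of the identity $\mu(X(\cdot+z))=0$ gives $m_\mu\cdot\widehat X=0$, where the product is bilinear.

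If the vectors $m_\mu(\xi)$ spanned $\mathbb C^d$, then $d$ of the functions $m_\mu$ would form a matrix invertible near $\xi$, and $\widehat X$ would vanish there. So some $\eta\ne0$ satisfies $m_\mu(\xi)\cdot\eta=0$ for all such $\mu$. This says that $\mu(\eta e^{i\xi\cdot x})=0$, and the Hahn–Banach theorem gives the claim. ∎

**Lemma 4 (From a plane wave to a linear shear).** *If $V+iV$ contains $\eta e^{i\xi\cdot x}$ with $\xi\in\mathbb R^d\setminus\{0\}$ and $\eta\ne0$, then $\kappa$ is unbounded on $N_{\rm lin}$.*

*Proof.* Choose coordinates $x=(s,y)$ with $\xi\cdot x=s$.

**Case 1: $\xi\cdot\eta=0$.** Write $\eta=(0,\eta')$. After multiplying by a complex scalar, we may assume $a=\operatorname{Re}\eta'\ne0$. Let $c_1(s)$ and $c_2(s)$ be the real and imaginary parts of $\eta'e^{is}$. For each $j$, Lemma 2 shows that $\gamma_t(s,y)=(s,y+tc_j(s))$ lies in $N$.

For $u\in C_c^\infty(\mathbb R)$, the maps $\sigma_m(s,y)=(s+u(s)/m,y)$, with $m$ large, form a null sequence, and
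$$\gamma_m\sigma_m\gamma_{-m}(s,y)=\Big(s+\frac{u(s)}m,\ y+m\Big[c_j\Big(s+\frac{u(s)}m\Big)-c_j(s)\Big]\Big)\longrightarrow(s,\,y+u(s)c_j'(s)).$$
By Lemma 1, the limits lie in $N$. Since $a=c_2'(s)\cos s-c_1'(s)\sin s$, composing two of them shows that $(s,y+u(s)a)$ lies in $N$ for every $u\in C_c^\infty(\mathbb R)$. As $N$ is closed, it contains the linear maps $(s,y+tsa)$, $t\in\mathbb R$, on which $\kappa$ is unbounded.

**Case 2: $\xi\cdot\eta\ne0$.** We reduce to Case 1. Scale $\eta$ to $(1,\alpha+i\beta)$ with $\alpha,\beta\in\mathbb R^{d-1}$. The change of coordinates $y\mapsto y-s\alpha$ makes $\alpha=0$. Taking the imaginary part of the wave and subtracting a constant field gives
$$Y=(\sin s,\ (\cos s-1)\beta)\in V.$$
This field is bounded, so its flow $\gamma_t$ lies in $N$ by Lemma 2.

Put $\psi(s)=1+\cos s$. On the invariant strip $|s|<\pi$, use the coordinates
$$z=\tan(s/2),\qquad q=y-\beta\log\psi(s).$$
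They map the strip diffeomorphically onto $\mathbb R^d$. Direct differentiation gives $Yz=z$ and $Yq=0$, so $\gamma_t(z,q)=(e^tz,q)$. In the original coordinates, $\partial_z=(\psi(s),\psi'(s)\beta)$.

Fix a nonzero $u\in C_c^\infty(\mathbb R^{d-1})$ with $u\ge0$, and $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. Define
$$Z_m=\chi(z/m)\,u(q)\,\partial_z,\qquad Z=u(q)\,\partial_z$$
on the strip, and extend both by zero. Each $Z_m$ is smooth with compact support. We claim that $Z$ is $C^1$ and that $Z_m\to Z$.

- If $\beta\ne0$, then $|q|\to\infty$ as $s\to\pm\pi$ with $y$ bounded. On each bounded set, $Z$ therefore vanishes near the boundary of the strip and equals $Z_m$ for large $m$.
- If $\beta=0$, then $Z=(u(y)\psi(s),0)$ on the strip, and $\psi,\psi'$ vanish at $\pm\pi$. The claim follows because $\psi\,\partial_s[\chi(z/m)]=\chi'(z/m)/m$.

The field $Z$ is complete, with flow $(z+tu(q),q)$ on the strip. Write $e^{tX}$ for the flow of a field $X$. For fixed $t$,
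$$\gamma_{\log m}\circ e^{(t/m)Z_1}\circ\gamma_{-\log m}=e^{tZ_m}\longrightarrow e^{tZ},$$
and $e^{(t/m)Z_1}$ is a null sequence. By Lemma 1, $Z$ is admissible.

The field $\overline Z(s,y)=\int_{\mathbb R}Z(s+r,y)\,dr$ is a limit of Riemann sums of translates of $Z$, so it lies in $V$. Its last $d-1$ components vanish, because $\psi$ is even and $\psi'$ is odd. Thus
$$\overline Z=(U(y),0),\qquad U(y)=\int_{-\pi}^{\pi}u\big(y-\beta\log\psi(s)\big)\psi(s)\,ds.$$
The function $U$ is bounded and nonnegative, with $\int U=2\pi\int u\in(0,\infty)$. So it is not a polynomial. Lemma 3 gives a plane wave $\tilde\eta e^{i\tilde\xi\cdot x}\in V+iV$ in the closed span of the translates of $\overline Z$. Every field in this span is independent of $s$ and parallel to the $s$-axis. Hence $\tilde\xi\cdot\tilde\eta=0$, and Case 1 applies. ∎

### Proof of Theorem 2

Let $g\in N$ be tempered, and suppose that $\kappa$ is bounded on $N_{\rm lin}$. We show that $g$ is affine. Choose coordinates in which $N_{\rm lin}$ consists of Euclidean similarities.

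The maps $\gamma_v=gT_vg^{-1}$, $v\in\mathbb R^d$, lie in $N$. For $v\ne0$, the family $t\mapsto\gamma_{tv}$ is the flow of
$$X_v(x)=Dg(g^{-1}x)\,v.$$
This field is $C^1$, admissible, nowhere zero and of polynomial growth. By Lemmas 3 and 4, it is a polynomial.

Suppose that its degree is $m\ge2$, and let $P$ be its top homogeneous part. Since $V$ is closed and translation invariant, it contains all derivatives of $X_v$. For a multi-index with $|\nu|=m-1$, write $\partial^\nu X_v=M_\nu x+c_\nu$. Then $M_\nu x\in V$, and Lemma 2 gives $e^{tM_\nu}\in N_{\rm lin}$ for all $t$. So $M_\nu+M_\nu^\top$ is a multiple of the identity. Since
$$DP(x)=\sum_{|\nu|=m-1}\frac{x^\nu}{\nu!}M_\nu,$$
the same holds for $DP(x)+DP(x)^\top$ at every point. That is, $P$ is a conformal Killing field.

If $d=2$, these are the Cauchy–Riemann equations, so $P(z)=cz^m$ in complex notation, with $c\ne0$. Then $X_v$ has winding number $m$ on large circles. It must have a zero, a contradiction.

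If $d\ge3$, every conformal Killing field is the sum of an affine field and a field $2(b\cdot x)x-|x|^2b$ (Liouville; see [24, Chapter 1]). Hence $m=2$ and $P=-|x|^2R_xb$ with $b\ne0$, where $R_x$ is the reflection in $x^\perp$. The inversion $x\mapsto y=x/|x|^2$ has derivative $|x|^{-2}R_x$. It transforms $X_v$ into a field $-b+O(|y|)$, which extends continuously to $y=0$. By Peano's theorem, this field has a trajectory with $y(0)=0$ and $y'(0)=-b$. In particular $y(t)\ne0$ for small $t\ne0$. Inverting it gives a trajectory of $X_v$ that reaches infinity in finite time. This contradicts completeness.

So every $X_v$ is affine. Every $\gamma_v$ is then an affine symmetry, and hence a similarity. For $v\ne0$ it has no fixed point, so it is an isometry. These isometries commute and act transitively, which implies that $|\gamma_v(x)-x|$ does not depend on $x$. An affine vector field of constant length is constant, so every $\gamma_v$ is a translation. Hence every $X_v$ is constant, and so is $Dg$. ∎

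### Proof of Theorem 3

Let $E_{ij}$ denote the matrix units. Matrices tending to $I$ form a null sequence.

Take $h_m\in N_{\rm lin}$ with $\kappa(h_m)\to\infty$. Write $h_m=Q_mA_mR_m$, with $Q_m,R_m$ orthogonal and $A_m$ positive diagonal with decreasing entries. Passing to a subsequence, assume $R_m\to R$. For $U=I+tE_{d1}$,
$$h_m(R_m^{-1}UR_m)h_m^{-1}=Q_m\big(I+t\,\kappa(h_m)^{-1}E_{d1}\big)Q_m^{-1}\longrightarrow I.$$
Lemma 1 gives $R^{-1}UR\in N$. In suitable orthonormal coordinates, $N$ thus contains $I+tE_{12}$ for all $t$.

In the first two coordinates,
$$\begin{pmatrix}1&m\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1/m&1\end{pmatrix}\begin{pmatrix}1&-m/2\\0&1\end{pmatrix}=\begin{pmatrix}2&0\\1/m&1/2\end{pmatrix}.$$
By Lemma 1, $\Lambda=\operatorname{diag}(2,\frac12,1,\dots,1)\in N$. For $j\ne1$, conjugation by negative or positive powers of $\Lambda$ contracts $I+tE_{1j}$ and $I+tE_{j1}$ to $I$. These matrices therefore lie in $N$, and they generate $\mathrm{SL}_d(\mathbb R)$.

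Return to the original coordinates, and let $A=\operatorname{diag}(2^{d-1},\frac12,\dots,\frac12)\in N$. If $S$ is a vertical shear with profile $u$, then $A^mSA^{-m}$ has profile $2^{-m}u(2^{-m(d-1)}s)$. If $S$ is horizontal, then $A^{-m}SA^m$ has profile $2^{-m(d-1)}u(2^{-m}y)$. Both sequences are null, so $S\in N$.

Conjugating shears by rotations shows that every field $a\cos(\xi\cdot x+\theta)$ with $a\perp\xi$ is admissible. A smooth, compactly supported, divergence-free field $Y$ satisfies $\xi\cdot\widehat Y(\xi)=0$. Riemann sums for its Fourier inversion formula therefore show that $Y\in V$. By Lemma 2, $Y$ is admissible. ∎

### Proof of Theorem 4

(i) Write a pixel position as $(i,j)$, with $0\le i<n$ and $j\in\{0,\dots,n-1\}^{d-1}$, and let $(i',j')$ be its destination. Let $e=(1,0,\dots,0)\in\mathbb Z^{d-1}$, and let $\nu$ be a bijection from $\{0,\dots,n-1\}^{d-1}$ to $\{0,\dots,n^{d-1}-1\}$. Move all pixels in four steps:
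$$(i,j)\mapsto(i,\,j+nie)\mapsto(i'+n\nu(j'),\,j+nie)\mapsto(i'+n\nu(j'),\,j')\mapsto(i',j').$$
In each step, the displacement is a function of the block of coordinates that stays fixed. This is clear for the first and last steps. For the other two, it holds because each of $j+nie$ and $i'+n\nu(j')$ determines the pixel. All displacements are integer vectors of length at most $C_dn^d$.

Consider one step. Let $c_l$ be the displacement when the fixed block equals $l\in\mathbb Z^r$, where $r\in\{1,d-1\}$, and put $c_l=0$ for unused values of $l$. Choose $\chi\in C_c^\infty((0,1)^r)$ with $\chi=1$ on $[\delta,1-\delta]^r$ and $|\nabla\chi|\le C_d/\delta$. Use the shear with profile $\sum_lc_l\chi(\cdot-l)$. The summands have disjoint supports, so the Lipschitz bound holds.

The product of the four shears translates each core $a+[\delta,1-\delta]^d$ onto the core of its destination. The parts of $f_1$ and $f_2$ outside the cores each have norm at most $(2d\delta)^{1/p}\|f_1\|_p$. This proves (i).

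(ii) Compose $f_1$ and $f_2$ with one finite-valued Borel function that vanishes near $0$. This approximates them as closely as desired by simple functions $\sum_l t_l1_{A_l}$ and $\sum_l t_l1_{B_l}$ with $|A_l|=|B_l|<\infty$. Approximate the $A_l$ by disjoint finite unions of cubes of a fine grid, and likewise the $B_l$. Discarding cubes of small total volume makes the two counts equal for each $l$. After translating and rescaling the grid, the approximations are pixel images that are permutations of each other. Shears remain shears under this change of coordinates, so (i) applies with $\delta\to0$. ∎

### Proof of Theorem 5

**Lemma 5 (Weighted pooling).** *The map $\Sigma_{k,w}$ is nonexpansive, and $\ell(h)\le\sup_g|w(hg)-w(g)|$ for $h\in G_d$. There is $C_k\ge1$ such that, for $\|D\tau\|_\infty\le\frac12$,*
$$\ell(\mathrm{id}+\tau)\le C_k\|D\tau\|_\infty\sup_g w(g)\kappa(g).$$

*Proof.* The first two claims follow from the Cauchy–Schwarz inequality and the substitution $g\mapsto hg$.

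Let $\varphi=\mathrm{id}+\tau$. For $g(x)=Ax+b$, put $g'(x)=Ax+\varphi(b)$. The map $g\mapsto g'$ is a bijection of $G_d$ that preserves $w$. We have $g'^{-1}\varphi g=\mathrm{id}+\tilde\tau$, where
$$\tilde\tau(x)=A^{-1}\big(\tau(Ax+b)-\tau(b)\big).$$
With $t=\kappa(g)\|D\tau\|_\infty$, this gives $\|D\tilde\tau\|_\infty\le t$ and $|\tilde\tau(x)|\le t|x|$. Since $k\in C_c^\infty$, for $t\le\frac12$ we obtain
$$\|\rho(\varphi g)k-\rho(g')k\|_2=\big\|\,|\det(I+D\tilde\tau)|^{1/2}\,k\circ(\mathrm{id}+\tilde\tau)-k\big\|_2\le C_kt.$$
For $t>\frac12$, the left-hand side is at most $2\le4t$. Now compare, term by term,
$$\Sigma_{k,w}(\rho(\varphi^{-1})f)=\sup_gw(g)\langle f,\rho(\varphi g)k\rangle\quad\text{and}\quad\Sigma_{k,w}f=\sup_gw(g)\langle f,\rho(g')k\rangle,$$
and use $\ell(\varphi)=\ell(\varphi^{-1})$. ∎

To prove the theorem, let $w=1_G$. Choose kernels $k_j$ dense in the unit sphere of $L^2$, and define the square-summable sequence
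$$\Phi(f)=\big(2^{-j}C_{k_j}^{-1}\,\Sigma_{k_j,w}f\big)_{j\ge1}.$$
Since $\kappa$ is bounded on $G$, Lemma 5 shows that $\Phi$ is nonexpansive, is $G$-invariant, and satisfies the deformation bound.

Suppose that $\Phi(f_1)=\Phi(f_2)$, with $f_1\ne0$ say. By density, $\Sigma_{k,w}f_1=\Sigma_{k,w}f_2$ for every unit vector $k\in L^2$. The choice $k=f_1/\|f_1\|_2$ gives
$$\sup_{g\in G}\langle f_2,\rho(g)f_1\rangle=\|f_1\|_2^2.$$
Thus $\|f_1\|_2\le\|f_2\|_2$, and by symmetry the norms are equal. It follows that $\rho(g_m)f_1\to f_2$ for some $g_m\in G$.

If similarities leave every compact set, then along a subsequence the scale tends to $0$ or $\infty$, or the scale converges and the translation tends to infinity. In each case their action tends weakly to zero, as one checks on continuous functions with compact support. Since $f_2\ne0$, a subsequence of $g_m$ converges to some $g\in G$, and $f_2=\rho(g)f_1$. ∎

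### Proof of Theorem 6

Let $h_0\in\mathcal B$ be smooth with compact support. Let $S_1,\dots,S_4$ be shears with compactly supported profiles $u_i$, and put $h_i=\rho(S_i)h_{i-1}$. By Theorem 4(ii), density and continuity, it suffices to prove $\|\Phi(h_0)-\Phi(h_4)\|\le5\epsilon$.

Fix $\lambda>0$ so small that every set $\lambda\operatorname{supp}h_i$ lies in the unit ball. For $0<t\le1$, put $A_i=\lambda\operatorname{diag}(1,t,\dots,t)$ if $S_i$ is vertical, and $A_i=\lambda\operatorname{diag}(t,1,\dots,1)$ if it is horizontal. Then $\rho(A_i)h_{i-1}$ is supported in the unit ball. It is carried to $\rho(A_i)h_i$ by the shear $A_iS_iA_i^{-1}$, whose profile is $t\lambda u_i(\cdot/\lambda)$. Therefore
$$\|\Phi(\rho(A_i)h_{i-1})-\Phi(\rho(A_i)h_i)\|\longrightarrow0\qquad(t\to0).$$
Under (i), this is local stability. Under (ii), the profile has $C^r$ norm proportional to $t$, and Plancherel's theorem gives $\|\rho(A_i)h_{i-1}\|_{H^\alpha}=O(t^{-\alpha})$. The difference is then $o(t^\alpha)\,O(t^{-\alpha})$.

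Now follow the chain
$$h_0,\ \rho(A_1)h_0,\ \rho(A_1)h_1,\ \rho(A_2)h_1,\ \rho(A_2)h_2,\ \dots,\ \rho(A_4)h_4,\ h_4.$$
Four of its steps have vanishing cost. The other five are given by positive diagonal matrices, and each costs at most $\epsilon$. ∎

### Proof of Theorem 7

**Upper bound.** Nonexpansiveness gives $\Delta\le2$. Apply Theorem 4(i) with $\delta=\epsilon^2$, and let $M=C_dn^d/\epsilon^2$ be the resulting Lipschitz bound. Put $A=\operatorname{diag}(2,1,\dots,1)$ and $m=\lceil\log_2(ML/\epsilon)\rceil$.

For vertical $S_i$, the shear $A^mS_iA^{-m}$ has profile $u_i(2^{-m}s)$. For horizontal $S_i$, the shear $A^{-m}S_iA^m$ has profile $2^{-m}u_i(y)$. In both cases the Lipschitz constant is at most $\epsilon/L\le\frac12$. So $\ell(S_i)\le(2m+1)\epsilon$, and
$$\|\Phi(f_1)-\Phi(f_2)\|\le4(2m+1)\epsilon+2\sqrt{2d}\,\epsilon\le C_d\,\epsilon\log\frac{nL}\epsilon.$$

**Lower bound.** Let $Q=[0,1)^d$ and $Q'=Q+(n-1)e_1$. Take
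$$f_1=2^{-1/2}\,1_{Q\cup(Q+e_1)},\qquad f_2=2^{-1/2}\,1_{Q\cup Q'}.$$
We construct two members of $\mathcal F(\epsilon,L)$, one for the dependence on $L/\epsilon$ and one for the dependence on $n$.

*First network.* For $g\in G_d$ we have $\rho(g)f_1=|C|^{-1/2}1_C$ with $C$ convex. Let $a\ge b$ be the volumes of $C\cap Q$ and $C\cap Q'$, in some order. By the Brunn–Minkowski inequality, the midpoints of these two sets fill a volume at least $b$. They lie in $C$ and, since $n\ge3$, outside $Q\cup Q'$. Hence $|C|\ge a+2b$. As $b\le a\le1$, we obtain, whenever $a>0$,
$$\langle f_2,\rho(g)f_1\rangle^2\le\frac{(a+b)^2}{2(a+2b)}=\frac12\Big(a+\frac{b^2}{a+2b}\Big)\le\frac23.$$
Fix a kernel $k$, depending only on $d$, with $\|k-f_1\|_2\le0.05$. Then $\langle f_1,k\rangle\ge0.95$, while $\langle f_2,\rho(g)k\rangle\le0.87$ for every $g$. Put
$$w(g)=\min\Big\{1,\ \frac\epsilon2\log_2^+\frac{2L}{\epsilon\,\kappa(g)}\Big\}.$$
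If $\|A\|,\|A^{-1}\|\le2$, then $\kappa(Ag)/\kappa(g)\in[\frac14,4]$, so $|w(Ag)-w(g)|\le\epsilon$. The inequality $\log_2^+t\le t$ gives $w\kappa\le L$. By Lemma 5, $C_k^{-1}\Sigma_{k,w}\in\mathcal F(\epsilon,L)$. Since $w$ is largest at the identity,
$$\Delta\ge0.08\,C_k^{-1}w(\mathrm{id})\ge c_d\min\{1,\epsilon\log(L/\epsilon)\}.\tag{1}$$

*Second network.* Put $\phi(r)=\big(1-\epsilon\log_2^+(r/\sqrt d)\big)_+$ and
$$\Psi(f)=\sup_{x_0\in\mathbb R^d}\big\|\phi(|\cdot-x_0|)\,f\big\|_2.$$
This map is nonexpansive. If $g$ and $g^{-1}$ are $K$-Lipschitz, then $|\phi(|gx-gx_0|)-\phi(|x-x_0|)|\le\epsilon\log_2K$, and a change of variables gives $\ell(g)\le\epsilon\log_2K$. For $g=\mathrm{id}+\tau$ with $t=\|D\tau\|_\infty\le\frac12$, we may take $K=(1-t)^{-1}$, so $\ell(g)\le2\epsilon t\le Lt$. Hence $\Psi\in\mathcal F(\epsilon,L)$.

The support of $f_1$ lies in a ball of radius $\sqrt d$, so $\Psi(f_1)=1$. Every point is at distance at least $(n-2)/2\ge n/6$ from $Q$ or from $Q'$, so $\Psi(f_2)^2\le\frac12(1+\phi(n/6))$. Thus
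$$\Delta\ge\frac{1-\phi(n/6)}4=\frac14\min\Big\{1,\ \epsilon\log_2^+\frac n{6\sqrt d}\Big\}.\tag{2}$$

Since $L/\epsilon\ge2$, we have $\log(nL/\epsilon)\le\log^+\!\big(n/(6\sqrt d)\big)+C_d\log(L/\epsilon)$. The larger of the bounds (1) and (2) therefore gives the stated lower bound. ∎
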